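\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\hbeta}{\widehat{\beta}}
\newcommand{\bs}{\beta^{\star}}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\BID}{B_{\mathrm{ID}}}
\newcommand{\Bl}{B_{\mathrm{lost}}}

\title{A Short Proof of Benign Overfitting\\ for Ridge Regression under Covariate Shift}
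\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An over-parameterized linear model can fit noisy labels exactly and still predict well, even on a test distribution that differs from the training one. \citet{tang} quantify this with variance and bias bounds for ridge regression under an arbitrary target covariance. We give a short proof based on one deterministic inequality, obtained by expanding a single square. The proof has explicit constants and lowers the required sample size to order $k+\ln(1/\delta)$, where $k$ is the number of major directions and $\delta$ is the confidence parameter. We obtain the variance bound as it was stated. The bias bound is false as stated: it omits the target energy of the signal in the minor directions, and we give a Gaussian counterexample. We prove the bound with this term restored, in a two-sided form. In particular, up to the value of its constant, the original bound follows in every instance where it is true.
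\end{abstract}

\section{Introduction}

Large models are often trained until they fit their data and then used on data from another distribution. Linear regression under covariate shift is the simplest setting with both features. Without shift, it is well understood why fitting the noise can be harmless \citep{bartlett,tsigler}. A few major directions of the covariance carry the signal, while many weak minor directions absorb the noise and act as an extra ridge penalty.

The main theorem of \citet[Theorem~2]{tang} extends this picture to the Out-of-Distribution (OOD) regime, with no restriction on the target covariance.\footnote{All numbering of their results, and the correction below, refer to the arXiv text of December 2024. We do not revisit their lower bound for ridge regression or their analysis of Principal Component Regression.} Its proof passes through eighteen auxiliary statements. It rotates the Gram matrix by the singular vectors of the major block, inverts it by Schur complements, and compares inverses and square roots with their population versions. These comparisons also force a sample size that can be cubic in $k$ and is polynomial in the condition number of the major block.

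We show that none of these comparisons is needed. The equation defining the ridge estimator writes the unexplained part of the labels as a sum of two vectors. In a suitable norm, the square of the first controls the error in the major directions, and the square of the second controls the estimator in the minor directions. The cross term is an ordinary inner product in $\RR^k$.

\paragraph{Our contributions.}
\begin{enumerate}[leftmargin=*]
\item We prove the variance bound and the corrected bias bound for every target covariance (Theorem~\ref{thm:main}). The proof consists of two lemmas and their direct application. It cites only Bernstein's inequality and the textbook bound on the singular values of a tall sub-Gaussian matrix. Our hypotheses are weaker than those of \citet{tang}.
\item We show that the correction is necessary. In one Gaussian instance all the original hypotheses hold and the stated bias bound is $\mathcal O(1/n)$, but the bias is at least $1-o(1)$ (Theorem~\ref{thm:counter}). Corollary~\ref{cor:main} identifies the instances in which the correction can be dropped.
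\end{enumerate}

\subsection{Related work}

\paragraph{Over-parameterization.}
The split into major and minor directions, the matrix $A_k$ below, and the assumption on its condition number come from \citet{bartlett} and \citet{tsigler}. \citet{bmr} describe the effect of the minor directions as self-induced regularization. \citet{lecue} build a proof on this view, in which the major part of the estimator solves a ridge problem with loss weighted by $A_k^{-1}$. We take our choice of norm from these works. Recently, \citet{barzilai} and \citet{adamczak} have used the same split for interpolation in non-Euclidean norms. These results concern the in-distribution risk.

\paragraph{Out-of-Distribution generalization.}
\citet{tripuraneni} compute the asymptotic risk of random feature regression under covariate shift. \citet{mallinar} give non-asymptotic bounds for the minimum-norm interpolant when the source and target covariances commute. Their lower bound on the bias, averaged over random signs of the signal, already contains the term that we restore. The bounds for a general target, and the quantities in which they are expressed, are due to \citet{tang}.

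\paragraph{Proof techniques.}
The shortest earlier route that we know is to adapt the in-distribution proof of \citet{tsigler}, which is also the closest to ours. Their key identity is our equation~\eqref{eq:split} multiplied by $X_k^TA_k^{-1}$. It gives a $k$-dimensional equation for the major block alone. They then bound the bias in the minor block by a second argument, with a three-term expansion and the Woodbury identity. Our change is to square~\eqref{eq:split} before any projection, so that one computation bounds both blocks. This removes the second argument, and also the need for an upper bound on $X_k^TX_k$. For the minor block we need concentration only for three scalar averages. The estimate of the variance in the minor directions and the comparison of $A_k$ with its trace are standard steps, which we keep from \citet{tsigler} and \citet{tang}.

\section{Covariate shift setup}

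We use the setting and notation of \citet{tang}. For a positive semi-definite matrix $M$, write $\|u\|_M^2=u^TMu$ and let $\mu_1(M)\ge\mu_2(M)\ge\cdots$ be its eigenvalues. Norms without a subscript are Euclidean or operator norms. For $p=1,2$, let $\|\xi\|_{\psi_p}=\inf\{t>0:\EE\exp(|\xi|^p/t^p)\le 2\}$.

\subsection{Source and target data}

Under the source distribution, $x\in\RR^d$ is centered with covariance $\Sigma_S=\diag(\lambda_1,\dots,\lambda_d)$, where $\lambda_1\ge\dots\ge\lambda_d\ge0$. It is $\sigma$-sub-Gaussian after whitening, that is, $\|u^Tx\|_{\psi_2}\le\sigma\|u\|_{\Sigma_S}$ for all $u$. The target distribution enters only through its second moment matrix $\Sigma_T$, which is arbitrary.

The rows of $X\in\RR^{n\times d}$ are independent source samples, and the labels are $Y=X\bs+\beps$. The noise $\beps$ is independent of $X$ and has independent centered entries of variance $v^2$.

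\subsection{Estimator and evaluation}

For $\lambda\ge0$, ridge regression is the linear map $\hbeta(Y)=X^T(XX^T+\lambda I_n)^{-1}Y$. Its excess risk on the target is $\|\hbeta(Y)-\bs\|_{\Sigma_T}^2$. The average of this risk over the noise equals $V+B$, where
\[
V:=\EE_{\beps}\|\hbeta(\beps)\|_{\Sigma_T}^2,\qquad B:=\|\hbeta(X\bs)-\bs\|_{\Sigma_T}^2 .
\]

\subsection{Major and minor directions}

Fix $1\le k<d$ with $\lambda_k>0$. The subscript $k$ selects the first $k$ (major) coordinates and $-k$ selects the remaining (minor) ones. Thus $X=(X_k,X_{-k})$, and $\Sigma_{T,k},\Sigma_{T,-k}$ are the diagonal blocks of $\Sigma_T$. Set
\begin{gather*}
\tl=\lambda+\sum_{j>k}\lambda_j,\qquad r_k=\frac{\tl}{\lambda_{k+1}},\qquad R_k=\frac{\tl^2}{\sum_{j>k}\lambda_j^2},\\
\calT=\Sigma_{S,k}^{-1/2}\Sigma_{T,k}\Sigma_{S,k}^{-1/2},\qquad \calU=\Sigma_{S,-k}\Sigma_{T,-k},\qquad \calV=\Sigma_{S,-k}^2 .
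\end{gather*}
The bounds involve the two combinations
\begin{equation}\label{eq:Gamma}
\frac{n}{R_k}\frac{\tr[\calU]}{\tr[\calV]}=\frac{n\tr[\calU]}{\tl^2},
\qquad
\Gamma:=\|\calT\|+\frac{n}{r_k}\frac{\|\Sigma_{T,-k}\|}{\|\Sigma_{S,-k}\|}=\|\calT\|+\frac{n\|\Sigma_{T,-k}\|}{\tl}.
\end{equation}
If $\lambda_{k+1}=0$, the right-hand expressions serve as the definitions.

\section{Over-parameterized ridge regression}

In this section we recall the in-distribution bound and its proposed OOD extension, and then state our result. The proofs are in Appendix~\ref{app:ridge}.

\subsection{Warm-up: the in-distribution bound}

All of these results use the following condition on the minor directions.

\begin{assumption}[CondNum$(k,\delta,L)$, \citealp{tsigler}]\label{ass}
The matrix $A_k:=\lambda I_n+X_{-k}X_{-k}^T$ satisfies $0<\mu_1(A_k)\le L\,\mu_n(A_k)$ with probability at least $1-\delta$.
\end{assumption}

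Here $0<\delta<1$, so the assumption forces $\tl>0$ and $L\ge1$. When $\Sigma_T=\Sigma_S$ and $n\gtrsim k$, \citet{tsigler} show that with high probability, up to constants depending on $\sigma$ and $L$,
\[
\frac{V}{v^2}\lesssim\frac kn+\frac n{R_k},\qquad
B\lesssim \BID:=\|\bs_k\|_{\Sigma_{S,k}^{-1}}^2\Big(\frac{\tl}{n}\Big)^2+\|\bs_{-k}\|_{\Sigma_{S,-k}}^2 .
\]
We do not use this result, but its last term is instructive. Ridge regression learns little of $\bs_{-k}$ and pays for it in the norm of the test distribution. Under covariate shift the corresponding cost is
\[
\Bl:=\|\bs_{-k}\|_{\Sigma_{T,-k}}^2 .
\]

\subsection{The Out-of-Distribution bound}

Theorem~2 of \citet{tang} makes the following assertion, for a constant $C$ depending only on $\sigma$ and $L$. If Assumption~\ref{ass} holds and $CN<n<r_k$, then with probability at least $1-3\delta$,
\begin{align}
V&\le Cv^2\Big(\frac{\tr[\calT]}{n}+\frac{n}{R_k}\frac{\tr[\calU]}{\tr[\calV]}\Big),\label{eq:claimV}\\
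B&\le C\,\Gamma\BID .\label{eq:claimB}
\end{align}
Their proof takes $N=(k+\ln\frac1\delta)^3(\lambda_1/\lambda_k)^8(1+\tl/\lambda_k)$. We prove the following.

\begin{theorem}\label{thm:main}
There is a constant $c$, depending only on $\sigma$, with the following property. If $n\ge ck$ and Assumption~\ref{ass} holds, then with probability at least $1-\delta-8e^{-n/c}$,
\begin{align}
\frac{V}{v^2}&\le 8L\,\frac{\tr[\calT]}{n}+16L^2\,\frac{n}{R_k}\frac{\tr[\calU]}{\tr[\calV]},\label{eq:V}\\
\big|\sqrt B-\sqrt{\Bl}\,\big|&\le 8L\sqrt{\Gamma\BID}.\label{eq:B}
\end{align}
\end{theorem}

\begin{corollary}\label{cor:main}
Suppose that $n\ge 2c(k+\ln\frac1\delta)$ and Assumption~\ref{ass} holds. Then with probability at least $1-3\delta$, the variance bound~\eqref{eq:claimV} holds with $C=16L^2$, and
\[
B\le128L^2\,\Gamma\BID+2\Bl,\qquad \Bl\le128L^2\,\Gamma\BID+2B .
\]
\end{corollary}

The last two inequalities settle the status of~\eqref{eq:claimB}.

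\begin{enumerate}[leftmargin=*]
\item \textbf{The bound~\eqref{eq:claimB} holds if $\Bl\lesssim\Gamma\BID$.}
This covers every target when $\bs_{-k}=0$, which is the case in Corollary~3 and in the simulations of \citet{tang}. It covers every signal when $\Sigma_{T,-k}\preceq\Gamma\,\Sigma_{S,-k}$, and in particular when there is no shift.
\item \textbf{It holds only if $\Bl\lesssim\Gamma\BID$.}
On the event of Corollary~\ref{cor:main}, \eqref{eq:claimB} implies the deterministic inequality $\Bl\le(128L^2+2C)\Gamma\BID$. Section~\ref{sec:counter} shows that this inequality can fail.
\end{enumerate}

\begin{remark}[Sample complexity]
Since $N\ge k+\ln(1/\delta)$, Corollary~\ref{cor:main} covers the whole range $CN<n<r_k$ once $C\ge2c$. The required sample size is linear in $k$ for every target. It does not depend on $\lambda_1/\lambda_k$ or $\tl/\lambda_k$, and the restriction $n<r_k$ is not needed.
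\end{remark}

\begin{remark}[Dependence on $L$]\label{rem:L}
Theorem~25 of \citet{tang} is a refinement that records a power of $L$ in each term. Under its hypothesis $n<r_k$, and with additional failure probability $e^{-n}$, one more standard estimate improves~\eqref{eq:B} to
\[
\big(\sqrt B-\sqrt{\Bl}\,\big)^2\le c'\,\Gamma\Big(\|\bs_k\|_{\Sigma_{S,k}^{-1}}^2\Big(\frac{\tl}{n}\Big)^2+L\,\|\bs_{-k}\|_{\Sigma_{S,-k}}^2\Big),
\]
where $c'$ depends only on $\sigma$. Each power of $L$ here and in~\eqref{eq:V} is at most the corresponding power in that theorem.
\end{remark}

\section{Shift along a minor direction that carries signal}\label{sec:counter}

The factor $\Gamma$ stays bounded when the target inflates a minor eigenvalue to $\tl/n$. If the signal lies in that direction, the cost of not learning it is inflated too. The next result makes this precise.

\begin{theorem}\label{thm:counter}
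Let $k=1$, $d=n^2+1$ and $\lambda=0$. Let the source be Gaussian, and let
\[
\Sigma_S=\diag(1,n^{-2},\dots,n^{-2}),\quad
\Sigma_T=\diag(1,n^{-1},n^{-2},\dots,n^{-2}),\quad
\bs=(0,\sqrt n,0,\dots,0)^T .
\]
For any fixed $C$ and $\delta$ and all large $n$, Assumption~\ref{ass} holds with $L=4$, and $CN<n<r_k$. Moreover $\Gamma\BID=2/n$, while $B\ge(1-4/n)^2$ with probability tending to one. Hence no constant $C$ depending only on $\sigma$ and $L$ makes~\eqref{eq:claimB} valid.
\end{theorem}

The proof, in Appendix~\ref{app:counter}, is a direct computation and does not use Theorem~\ref{thm:main}. The instance also meets the sufficient conditions for an $\mathcal O(1/n)$ excess risk listed at the end of Section~3.2 of \citet{tang}. By Corollary~\ref{cor:main}, that rate is valid once $\Bl=\mathcal O(1/n)$ is added to the list.

\begin{remark}
The term $\Bl$ is present in the proof of Theorem~25 of \citet{tang} until the last inequality, where it is replaced by a multiple of $\|\calT\|\,\|\bs_{-k}\|_{\Sigma_{S,-k}}^2$. The justification given there yields the factor $\|\Sigma_{S,-k}^{-1/2}\Sigma_{T,-k}\Sigma_{S,-k}^{-1/2}\|$, which involves the minor blocks, whereas $\calT$ involves the major ones. Up to constants, the upper bound on $B$ in Corollary~\ref{cor:main} is what their argument reaches just before this step.
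\end{remark}

\section{Conclusion and discussion}

The OOD risk bound for ridge regression follows from one expanded square, a lower bound on the Gram matrix of the major directions, and concentration of three scalar averages. The same argument shows that $\sqrt B$ equals $\|\bs_{-k}\|_{\Sigma_{T,-k}}$ up to an error of order $\sqrt{\Gamma\BID}$. We do not claim that this error is sharp in every instance, because $\Gamma$ ignores how the target is aligned with the signal. A matching lower bound would have to take that alignment into account.

\appendix

\section{Ridge regression}\label{app:ridge}

\subsection{Concentration inequalities}

We use two standard facts from \citet{vershynin}.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Bernstein's inequality} (Proposition~5.16 and Remark~5.18). If $\xi_1,\dots,\xi_n$ are i.i.d.\ with $\|\xi_i\|_{\psi_1}\le K$, then for an absolute constant $c_0>0$ and all $t>0$,
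\[
\PP\Big(\Big|\frac1n\sum_{i}\xi_i-\EE\xi_1\Big|\ge t\Big)\le2\exp\big(-c_0n\min\{t^2/K^2,\,t/K\}\big).
\]
\item \emph{Tall matrices} (Theorem~5.39 with $t=\sqrt m/8$). There is a constant $c_1$, depending only on $\sigma$, for which the following holds. If $Z\in\RR^{m\times p}$ has independent isotropic $\sigma$-sub-Gaussian rows and $m\ge c_1p$, then $\frac m2I_p\preceq Z^TZ\preceq 2mI_p$ with probability at least $1-2e^{-m/c_1}$.
\end{enumerate}

\begin{lemma}\label{lem:conc}
For some $c$ depending only on $\sigma$ and all $n\ge ck$, with probability at least $1-8e^{-n/c}$,
\begin{align*}
&\textup{(a)}\ \ X_k^TX_k\succeq\tfrac n2\Sigma_{S,k},
&&\textup{(b)}\ \ \tfrac12\tl\le\tfrac1n\tr[A_k]\le2\tl,\\
&\textup{(c)}\ \ \|X_{-k}\bs_{-k}\|^2\le2n\|\bs_{-k}\|_{\Sigma_{S,-k}}^2,
&&\textup{(d)}\ \ \tr[X_{-k}\Sigma_{T,-k}X_{-k}^T]\le2n\tr[\calU].
\end{align*}
\end{lemma}

\begin{proof}
Part (a) is (F2) for $Z=X_k\Sigma_{S,k}^{-1/2}$. For the rest, fix a positive semi-definite matrix $M=\sum_ju_ju_j^T$. The variable $\xi=x_{-k}^TMx_{-k}=\sum_j(u_j^Tx_{-k})^2$ has mean $\tau=\tr[\Sigma_{S,-k}M]$, and
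\[
\|\xi\|_{\psi_1}\le\sum_j\|u_j^Tx_{-k}\|_{\psi_2}^2\le\sigma^2\tau .
\]
By (F1) with $t=\tau/2$, the average $\frac1n\tr[X_{-k}MX_{-k}^T]$ lies in $[\tau/2,2\tau]$ with probability at least $1-2e^{-n/c}$. (If $\tau=0$, this holds almost surely.) Take $M=I_{d-k}$, $M=\bs_{-k}(\bs_{-k})^T$ and $M=\Sigma_{T,-k}$, and apply a union bound.
\end{proof}

\subsection{One inequality for both blocks}

\begin{lemma}\label{lem:key}
Suppose that $0<\mu_1(A_k)\le L\mu_n(A_k)$ and $X_k^TX_k\succeq\frac n2\Sigma_{S,k}$, and put $\rho=4\mu_1(A_k)/n$. For any $b\in\RR^k$ and $e\in\RR^n$, the vector $h=\hbeta(X_kb+e)-(b,0)$ satisfies
\[
\|h_k\|_{\Sigma_{S,k}}^2+\rho\,\|h_{-k}\|^2\le\rho^2\|b\|_{\Sigma_{S,k}^{-1}}^2+\frac{4L}{n}\|e\|^2 .
\]
\end{lemma}

\begin{proof}
Let $w$ solve $(X_kX_k^T+A_k)w=X_kb+e$. Then $\hbeta(X_kb+e)=X^Tw$, so $X_k^Tw=b+h_k$ and $X_{-k}^Tw=h_{-k}$. The equation for $w$ therefore reads
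\begin{equation}\label{eq:split}
e=X_kh_k+A_kw .
\end{equation}
Take the squared $A_k^{-1}$-norm of both sides:
\begin{align*}
\|e\|_{A_k^{-1}}^2&=\|X_kh_k\|_{A_k^{-1}}^2+\|w\|_{A_k}^2+2h_k^T(b+h_k)\\
&\ge\frac2\rho\|h_k\|_{\Sigma_{S,k}}^2+\|h_{-k}\|^2-\Big(\frac1\rho\|h_k\|_{\Sigma_{S,k}}^2+\rho\|b\|_{\Sigma_{S,k}^{-1}}^2\Big).
\end{align*}
The three terms are bounded in order. The first uses $A_k^{-1}\succeq I_n/\mu_1(A_k)$ and the hypothesis on $X_k^TX_k$. The second uses $A_k\succeq X_{-k}X_{-k}^T$. In the third we drop $2\|h_k\|^2$ and apply Young's inequality to $2h_k^Tb$. Now multiply by $\rho$ and use $\rho\|e\|_{A_k^{-1}}^2\le\rho\|e\|^2/\mu_n(A_k)\le4L\|e\|^2/n$.
\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the intersection of the events in Assumption~\ref{ass} and Lemma~\ref{lem:conc}. Since $\mu_n(A_k)\le\frac1n\tr[A_k]\le\mu_1(A_k)\le L\mu_n(A_k)$, part (b) gives
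\begin{equation}\label{eq:rho}
\frac{2\tl}{n}\le\rho\le\frac{8L\tl}{n},\qquad \mu_n(A_k)\ge\frac{\tl}{2L}.
\end{equation}
For every $u\in\RR^d$, the triangle inequality gives
\begin{equation}\label{eq:tri}
\|u\|_{\Sigma_T}\le\|u_k\|_{\Sigma_{T,k}}+\|u_{-k}\|_{\Sigma_{T,-k}} .
\end{equation}

\emph{Variance.} Let $H$ be the matrix of the linear map $e\mapsto\Sigma_{S,k}^{1/2}\hbeta(e)_k$. Lemma~\ref{lem:key} with $b=0$ gives $\|H\|^2\le4L/n$, so
\[
\EE_{\beps}\|\hbeta(\beps)_k\|_{\Sigma_{T,k}}^2=v^2\tr[\calT HH^T]\le 4Lv^2\,\frac{\tr[\calT]}{n}.
\]
Next, $XX^T+\lambda I_n\succeq\mu_n(A_k)I_n$. By (d) and~\eqref{eq:rho},
\[
\EE_{\beps}\|\hbeta(\beps)_{-k}\|_{\Sigma_{T,-k}}^2
=v^2\tr\big[(XX^T+\lambda I_n)^{-2}X_{-k}\Sigma_{T,-k}X_{-k}^T\big]\le8L^2v^2\,\frac{n\tr[\calU]}{\tl^2}.
\]
By~\eqref{eq:tri}, $V$ is at most twice the sum of these two quantities. With~\eqref{eq:Gamma}, this is~\eqref{eq:V}.

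\emph{Bias.} Apply Lemma~\ref{lem:key} with $b=\bs_k$ and $e=X_{-k}\bs_{-k}$, so that $h=\hbeta(X\bs)-(\bs_k,0)$. Then
\begin{align}
\|h\|_{\Sigma_T}^2
&\le\Big(\|\calT\|^{1/2}\|h_k\|_{\Sigma_{S,k}}+\|\Sigma_{T,-k}\|^{1/2}\|h_{-k}\|\Big)^2\notag\\
&\le\Big(\|\calT\|+\frac{\|\Sigma_{T,-k}\|}{\rho}\Big)\Big(\|h_k\|_{\Sigma_{S,k}}^2+\rho\|h_{-k}\|^2\Big)\notag\\
&\le\Gamma\Big(\rho^2\|\bs_k\|_{\Sigma_{S,k}^{-1}}^2+8L\|\bs_{-k}\|_{\Sigma_{S,-k}}^2\Big).\label{eq:h}
\end{align}
The first line follows from~\eqref{eq:tri} and the second is Cauchy--Schwarz. The third uses $\rho\ge\tl/n$, Lemma~\ref{lem:key} and (c). The upper bound on $\rho$ in~\eqref{eq:rho} now gives $\|h\|_{\Sigma_T}^2\le64L^2\Gamma\BID$. Since $\sqrt B=\|h-(0,\bs_{-k})\|_{\Sigma_T}$ and $\sqrt{\Bl}=\|(0,\bs_{-k})\|_{\Sigma_T}$, the triangle inequality yields~\eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
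The hypothesis implies $n\ge ck$ and $n\ge c\ln(4/\delta)$, so $8e^{-n/c}\le2\delta$. The bounds follow from~\eqref{eq:V}, \eqref{eq:B} and $(s+t)^2\le2s^2+2t^2$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:L}]
Theorem~9 of \citet{kl}, with deviation parameter $t=n$, states that with probability at least $1-e^{-n}$,
\[
\|X_{-k}^TX_{-k}-n\Sigma_{S,-k}\|\le c_2\max\Big\{n\lambda_{k+1},\ \sum_{j>k}\lambda_j\Big\},
\]
where $c_2$ depends only on $\sigma$. If $n<r_k$, then $n\lambda_{k+1}\le\tl$, and so $\mu_1(A_k)\le(2+c_2)\tl$. Substitute $\rho\le4(2+c_2)\tl/n$ into~\eqref{eq:h}.
\end{proof}

\section{Shift along a minor direction}\label{app:counter}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
In this instance $\sigma$ is an absolute constant, and
\[
\lambda_1=\tl=1,\qquad r_k=R_k=n^2,\qquad \calT=1,\qquad \Gamma=2,\qquad \frac{\tr[\calU]}{\tr[\calV]}\le2,\qquad \BID=\frac1n .
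\]
In particular $N$ does not depend on $n$, so $CN<n<r_k$ for large $n$.

The matrix $Z=nX_{-k}^T\in\RR^{n^2\times n}$ has independent standard Gaussian entries, and $A_k=Z^TZ/n^2$. By (F2), $\frac12I_n\preceq A_k\preceq2I_n$ with probability tending to one. This gives Assumption~\ref{ass} with $L=4$ for large $n$.

Let $g$ be the second column of $X$. Then $n^2\|g\|^2$ is a $\chi^2_n$ variable, so $\|g\|^2\le2/n$ with probability tending to one. We have $X\bs=\sqrt n\,g$ and $XX^T\succeq A_k$. On the two events above, the second coordinate of $\hbeta(X\bs)$ is therefore
\[
\sqrt n\,g^T(XX^T)^{-1}g\le2\sqrt n\,\|g\|^2\le\frac4{\sqrt n}.
\]
Since $\Sigma_T$ is diagonal, $B$ is at least the contribution of this coordinate. For $n\ge4$,
\[
B\ge\frac1n\Big(\sqrt n-\frac4{\sqrt n}\Big)^2=\Big(1-\frac4n\Big)^2 .
\]
With $\delta=1/10$, the assertion~\eqref{eq:claimB} would give $B\le2C/n$ with probability at least $7/10$. This is impossible for large $n$.
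\end{proof}

\end{document}
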